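# Generalized Quasi-Variational Inequality Problems with Non-Acyclic Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yao's existence theorem for the generalized quasi-variational inequality problem requires the values of the operator and the sets of minimizers to be contractible. Later versions require them to be acyclic. We prove the theorem under a condition on the first Steenrod power $P^1$ at one odd prime $p$: the reduced mod $p$ cohomology of each set is free over $\mathbf F_p[P^1]/((P^1)^p)$ on generators lying in $2p-2$ consecutive degrees. The range of degrees is fixed for each of the two families of sets. The condition admits all mod $p$ acyclic sets, polyhedra with arbitrarily large Betti numbers and, for $p=3$, the quaternionic projective space $\mathbf{HP}^3$. The range of degrees cannot be allowed to vary with the point. Debreu's equilibrium theorem survives when two agents have best reply sets of this kind, but fails for some larger number of such agents.

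## 1. Introduction

Chan and Pang [3] and Parida and Sen [24] extended the variational inequality to point-to-set mappings in two different ways, and Yao [25] united their formulations. His theory rests on one result, [25, Theorem 3.1.1]. Given a constraint mapping $X$, an operator $F$ and a function $\varphi$, it produces $\bar x\in X(\bar x)$ and $\bar y\in F(\bar x)$ with $\varphi(\bar x,\bar y,u)\ge0$ for all $u\in X(\bar x)$. The essential hypothesis is that each $F(x)$, and each set $V(x,y)$ of minimizers of $\varphi(x,y,\cdot)$ on $X(x)$, is contractible. The proof uses the theorem of Eilenberg and Montgomery [9].

Lin and Park [18] and Chen, Lin and Park [4] obtained versions with acyclic sets and composites of acyclic mappings in infinite dimensions. Latif and Ben-El-Mechaiekh [16] treated mappings that admit continuous approximations. Fixed point theorems for non-acyclic values also exist, but they ask for something in return. Connelly [5] bounds the dimension of the set where acyclicity fails. O'Neill's theorem [23], the theory of spheric mappings [12] and Miklaszewski's results [21] need more than upper semicontinuity. The Vietoris–Begle theorem for spectra [8] assumes acyclicity, in a range of degrees, for a generalized cohomology theory.

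The purpose of this paper is to go beyond acyclicity with none of these additional assumptions. We introduce compact sets *of type $(p,d)$*, where $p$ is an odd prime and $d$ specifies a range of degrees. Yao's conclusion holds if all $F(x)$ are of one type $(p,d_1)$ and all $V(x,y)$ are of one type $(p,d_2)$. For example, each of these sets may be either contractible or homotopy equivalent to $\mathbf{HP}^3$, with no restriction on where the two cases occur. The operator may then have no acyclic selection and no continuous approximations, and its graph may annihilate the fundamental class of the domain for every coefficient group.

Steenrod powers have long been used to prove that spaces such as $\mathbf{HP}^3$ have the fixed point property for single-valued maps; see Fadell [11]. Freeness over a Steenrod operation is a standard tool in stable homotopy theory [20], and the secondary operation used below is classical [19]. What is new, to our knowledge, is that freeness passes from the fibres of an arbitrary map of compact spaces to the whole map, and that this yields existence theorems.

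Section 2 contains the definitions and the tools. In Section 3 we prove a fixed point theorem and the main result, Theorem 3.2.1, and then examine its hypotheses. Section 4 treats the implicit complementarity problem. Section 5 gives applications to nonlinear eigenvectors and abstract economies.

## 2. Notations and Preliminaries

All spaces are Hausdorff. We write $B^n$ for the closed unit ball of $\mathbf R^n$, $n\ge1$, and $S^jY$ for the $j$-fold unreduced suspension of $Y$. Upper semicontinuous is abbreviated u.s.c. A point-to-set mapping is *continuous* if it is both upper and lower semicontinuous.

We use three facts from Berge [2]. Composites of u.s.c. compact-valued mappings are u.s.c. and compact-valued. The graph of such a mapping over a compact space is compact. Finally, the minimizers of a continuous function over a continuous mapping with nonempty compact values form a u.s.c. mapping with nonempty compact values.

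**Definition 2.1** *A nonempty space $K$ is approximable if, for each compact $K_0\subset K$ and each open cover of $K$, there are $n$ and continuous maps $a:K_0\to B^n$, $b:B^n\to K$ such that, for every $x\in K_0$, the points $x$ and $b(a(x))$ lie in a common member of the cover.*

Convex subsets of locally convex spaces are approximable, by Schauder projections onto polytopes. Retracts of approximable spaces are approximable. Hence so are all metrizable absolute retracts, including the compact contractible absolute neighborhood retracts of [25].

Throughout, $p$ is an odd prime, $q=2p-2$, and $H^*$ is Čech cohomology with coefficients in $\mathbf F_p$. We write
$$D=P^1:H^k\longrightarrow H^{k+q}.$$
The Adem relations give $D^j=j!\,P^j$, so $D^p=0$. A graded module over $\mathbf F_p[D]/(D^p)$ is called *free* if it has a homogeneous basis over this ring. In a free module,
$$\ker D=\operatorname{im}D^{p-1},\qquad \ker D^{p-1}=\operatorname{im}D.\tag{1}$$

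**Definition 2.2** *Let $d\ge0$ be an integer. A nonempty compact space $Y$ is of type $(p,d)$ if*

(i) *$\tilde H^k(Y)=0$ unless $d\le k<d+pq$,*

(ii) *$D:\tilde H^k(Y)\to\tilde H^{k+q}(Y)$ is bijective for $d\le k<d+(p-1)q$.*

Equivalently, $\tilde H^*(Y)$ is free on generators with degrees in $[d,d+q)$.

**Example 2.3** A compact $\mathbf F_p$-acyclic space, in particular a compact contractible one, is of type $(p,d)$ for every $d$.

**Example 2.4** For $p=3$ we have $H^*(\mathbf{HP}^3)=\mathbf F_3[x]/(x^4)$ with $\deg x=4$, and $D^2x=2P^2x=2x^3\ne0$. Thus $\mathbf{HP}^3$ is of type $(3,4)$, and $S^j\mathbf{HP}^3$ is of type $(3,4+j)$. These spaces are not acyclic over any nonzero coefficient group.

**Example 2.5** For any odd $p$, let $J=J_{p-1}(S^q)$ be the James reduced product [13]. Then $H^*(J)=\mathbf F_p[x]/(x^p)$ with $\deg x=q$. Also $Dx=0$, because $SJ$ is homotopy equivalent to a wedge of spheres.

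Since $J$ has only even cells, the Bott generator on $S^q$ extends to a complex vector bundle over $J$, of rank $r$, say. The $(p-1)$st power sum of its Chern roots is $\pm(p-1)!\,x\neq0$. Its Thom class $U$ therefore satisfies $D(x^jU)=c\,x^{j+1}U$ with $c\ne0$, and its Thom space $Y_p$ is of type $(p,2r)$.

If $Z$ is any finite complex with $\tilde H^*(Z)$ concentrated in degrees $[e,e+q)$, where $e\ge0$, then $Y_p\wedge Z$ is of type $(p,2r+e)$. So a fixed type can contain polyhedra with arbitrarily large Betti numbers.

By a *theory* on a compact space $Z$ we mean a contravariant functor $h^*$ from closed subsets of $Z$ to graded abelian groups with the following properties. It vanishes on $\emptyset$ and in negative degrees. It has natural exact Mayer–Vietoris sequences. For $z\in A$, the group $h^*(\{z\})$ is the direct limit of $h^*(A')$ over the closed neighborhoods $A'$ of $z$ in $A$.

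The next lemma is a known comparison principle (see Lawson [17]). We include its short proof.

**Lemma 2.6** *Let $\Lambda:g^*\to h^*$ be a natural transformation of theories on $Z$ that commutes with the coboundaries $\delta$. If $\Lambda$ is bijective on singletons, then it is bijective on all closed sets.*

**Proof.** Assume that $\Lambda$ is bijective on all closed sets in degrees below $k$.

Let $a\in g^k(A)$ with $\Lambda a=0$. Then $a$ vanishes on a closed neighborhood of each point of $A$. Suppose it vanishes on $A_1$ and on $A_2$. On their union, $a=\delta b$ with $b\in g^{k-1}(A_1\cap A_2)$. Since $\delta\Lambda b=0$, the class $\Lambda b$ is a difference of restrictions from $A_1$ and $A_2$. By induction so is $b$, and hence $\delta b=0$. Compactness gives $a=0$.

Let $c\in h^k(A)$. Locally $c$ is in the image of $\Lambda$. Suppose $c|A_i=\Lambda a_i$ for $i=1,2$. By injectivity, $a_1$ and $a_2$ agree on $A_1\cap A_2$, so they extend to a class $a$ on $A_1\cup A_2$. By exactness and induction, $c-\Lambda a=\delta\Lambda b=\Lambda\delta b$ there for some $b$. Compactness gives surjectivity. □

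Every spectrum defines a cohomology theory on compact pairs, by taking direct limits over nerves of finite open covers [10]. Maps and cofibre sequences of spectra give natural transformations and exact sequences. Let $H$ be the mod $p$ Eilenberg–MacLane spectrum, and let $T$ be the fibre of $D:H\to\Sigma^qH$. For every compact pair there is an exact sequence
$$H^{k-1}\xrightarrow{D}H^{k+q-1}\xrightarrow{\sigma}T^k\xrightarrow{\rho}H^k\xrightarrow{D}H^{k+q}.\tag{2}$$
The homotopy groups of $T$ vanish except in degrees $0$ and $q-1$.

**Lemma 2.7** *Put $N=pq-1$. There are maps $\Phi:T\to\Sigma^NH$ and $\Psi:T\to\Sigma^NT$ such that*
$$\Phi\sigma=D^{p-1},\qquad\rho\Psi=\Phi,\qquad\Phi\Psi\sigma=0.$$

**Proof.** The Steenrod algebra has a basis of products $Q_{i_1}\cdots Q_{i_s}P^R$ with $i_1<\dots<i_s$, where $\deg Q_i=2p^i-1\equiv1$ and $\deg P^R\equiv0\pmod q$ (Milnor [22]). A basis element of degree $\equiv-1\pmod q$ therefore has $s\ge q-1$. Its degree is at least $1+5+17=23$ if $p=3$, and at least $2p^3-1$ if $p\ge5$. Both bounds exceed $(2p-1)q-1$. Hence there is no nonzero operation of degree $(p+1)q-1$ or $(2p-1)q-1$.

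Since $D^{p-1}D=0$, the map $D^{p-1}$ extends along $\sigma$ to a map $\Phi$. Since $D\Phi\sigma=D^p=0$, the map $D\Phi$ factors as $\rho$ followed by an operation of degree $N+q=(p+1)q-1$. Thus $D\Phi=0$, and $\Phi$ lifts along $\rho$ to a map $\Psi$. Finally, $\Phi\Psi\sigma$ is an operation of degree $2N-q+1=(2p-1)q-1$, so it is zero. □

The following results are needed only for the counterexamples.

**Theorem 2.8**

(i) (Hopkins and Smith [14]; for the integral form see [1, Section 9].) *A thick subcategory of finite spectra that contains a spectrum with nonzero rational homology contains the sphere spectrum.*

(ii) (Devinatz, Hopkins and Smith [7, Theorem 1].) *If $f$ is a map of finite spectra and $MU\wedge f$ is null, where $MU$ is the complex cobordism spectrum, then some smash power of $f$ is null.*

## 3. The Generalized Quasi-Variational Inequality Problem

Let $K\subset\mathbf R^n$ and $C\subset\mathbf R^m$. Let $X:K\to K$ and $F:K\to C$ be point-to-set mappings, and let $\theta:K\times C\to\mathbf R^n$ and $\tau:K\times K\to\mathbf R^n$ be functions. The problem $GQVIP(X,F,\theta,\tau,K,C)$ of [25] asks for $\bar x\in X(\bar x)$ and $\bar y\in F(\bar x)$ such that
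$$\langle\theta(\bar x,\bar y),\tau(u,\bar x)\rangle\ge0,\quad\forall\,u\in X(\bar x).$$

### 3.1. A Fixed Point Theorem

The Vietoris–Begle theorem says that a map with acyclic fibres has zero relative cohomology. The following statement takes its place.

**Theorem 3.1.1** *Let $\pi:E\to Z$ be a continuous surjection of compact spaces whose fibres are all of type $(p,d)$. Let $M$ be its mapping cylinder. Then $H^*(M,E)$ is free.*

**Proof.** Let $\mu:M\to Z$ be the projection. For closed $A\subset Z$ put
$$h^*(A)=H^*(\mu^{-1}A,\pi^{-1}A).$$
This is a theory on $Z$. The operation $D$ is stable, so it commutes with restrictions and with Mayer–Vietoris coboundaries. Since $\mu^{-1}(z)$ is the cone on $\pi^{-1}(z)$, we have
$$h^k(\{z\})\cong\tilde H^{k-1}(\pi^{-1}(z)),\tag{3}$$
compatibly with $D$.

Let $\mathcal F$ be the constant sheaf $\mathbf F_p$ on $M\setminus E$, extended by zero to $M$, and put $\mathcal K=R\mu_*\mathcal F$. We use two standard facts [15, Chapter II]. The hypercohomology of a complex of sheaves in nonnegative degrees, restricted to closed subsets of $Z$, is a theory. Also, proper base change identifies the theory of $\mathcal K$ with $h^*$.

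Let $g^*$ be the theory of the canonical truncation $\tau_{\le d+q}\mathcal K$, and let $\kappa:g^*\to h^*$ be induced by $\tau_{\le d+q}\mathcal K\to\mathcal K$. On a singleton, $\kappa$ is bijective in degrees $k\le d+q$, and $g^k=0$ for $k>d+q$. Define
$$\Lambda:\bigoplus_{r=0}^{p-1}g^{k-rq}(A)\longrightarrow h^k(A),\qquad \Lambda(a_0,\dots,a_{p-1})=\sum_{r=0}^{p-1}D^r\kappa a_r.$$
The left side is a theory, and $\Lambda$ commutes with restrictions and coboundaries. (Any conventional signs can be absorbed into the coboundaries of the summands.)

Take $A=\{z\}$. By (3), $g^k(A)$ vanishes unless $d+1\le k\le d+q$. If $d+1+rq\le k\le d+(r+1)q$ with $0\le r<p$, only the $r$th summand can be nonzero. It is mapped bijectively onto $h^k(A)$, by Definition 2.2(ii). For all other $k$ both sides vanish.

By Lemma 2.6, $\Lambda$ is bijective for $A=Z$. Since $D^p=0$, this says that $\kappa$ carries a homogeneous vector space basis of $g^*(Z)$ to a module basis of $h^*(Z)=H^*(M,E)$. □

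The problem involves two mappings, $F$ and $V$, so we must treat a composite of two such surjections. Its relative cohomology need not be free. This is the reason for Lemma 2.7.

**Theorem 3.1.2** *Let $\pi_2:E_2\to E_1$ and $\pi_1:E_1\to S^n$, $n\ge1$, be continuous surjections of compact spaces. Suppose that all fibres of $\pi_i$ are of type $(p,d_i)$, for $i=1,2$. Then $\pi_1\pi_2$ is not homotopic to a constant.*

**Proof.** Put $M_2=E_2$. Let $M_1$ be the mapping cylinder of $\pi_2$, and let $M_0$ be the union of $M_1$ and the mapping cylinder of $\pi_1$ along $E_1$. By Theorem 3.1.1 and excision, $H^*(M_0,M_1)$ and $H^*(M_1,M_2)$ are free. For both $H$ and $T$, write the exact sequence of the triple as
$$(M_0,M_1)\xrightarrow{\ j\ }(M_0,M_2)\xrightarrow{\ e\ }(M_1,M_2)\xrightarrow{\ \delta\ }(M_0,M_1).$$

Suppose that $\pi_1\pi_2$ is null-homotopic. The inclusion $M_2\subset M_0$ is a cofibration. Hence the natural retraction $M_0\to S^n$ is homotopic to a map $s:(M_0,M_2)\to(S^n,*)$, and $s:M_0\to S^n$ is a homotopy equivalence.

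Choose $\iota\in T^n(S^n,*)$ with $\rho\iota\ne0$, and put $u=s^*\iota\in T^n(M_0,M_2)$. Since $H^{n+N}(S^n,*)=0$, we have $\Phi u=0$. Fix a base point $*\in M_2$. The restriction of $\rho u$ to $(M_0,*)$ is nonzero. We shall show that it is zero.

*Step 1.* We have $D\rho(eu)=0$. By (1), $\rho(eu)=D^{p-1}w$ for some $w\in H^{n-(p-1)q}(M_1,M_2)$. Then $\sigma w\in T^{n-N}(M_1,M_2)$ and
$$\rho\Psi\sigma w=\Phi\sigma w=\rho(eu).$$
By (2), $eu-\Psi\sigma w=\sigma c$ for some $c$. Applying $\Phi$ and using $\Phi u=0$ and $\Phi\Psi\sigma=0$, we get $D^{p-1}c=0$. By (1), $c\in\operatorname{im}D$, so $\sigma c=0$. Therefore
$$eu=\Psi\sigma w.\tag{4}$$

*Step 2.* In $H^*(M_0,M_1)$ we have $D^{p-1}\delta w=\pm\rho\,\delta eu=0$. By (1), $\delta w\in\operatorname{im}D$, so $\delta\sigma w=\pm\sigma\delta w=0$. Hence $\sigma w=ez$ for some $z\in T^{n-N}(M_0,M_2)$. By (4), $e(u-\Psi z)=0$. Thus
$$u=\Psi z+jv\quad\text{for some }v\in T^n(M_0,M_1).\tag{5}$$

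*Step 3.* Restrict (5) to $(M_0,*)$. The class $z$ restricts to zero, because $T^{n-N}(S^n,*)=\pi_N(T)=0$. Since $D\rho v=0$, (1) gives $\rho v=D^{p-1}v'$ with $v'\in H^{n-(p-1)q}(M_0,M_1)$. The class $v'$ restricts to zero, because $H^{n-(p-1)q}(S^n,*)=0$. Hence $\rho u$ restricts to zero, a contradiction. □

**Theorem 3.1.3** *Let $K$ be approximable and let $C$ be any space. Let $F:K\to C$ be u.s.c. with values of type $(p,d_1)$, and let $\Gamma$ be its graph. Let $V:\Gamma\to K$ be u.s.c. with values of type $(p,d_2)$, all contained in one compact set $K_0\subset K$. Then $\bar x\in V(\bar x,\bar y)$ for some $(\bar x,\bar y)\in\Gamma$.*

**Proof.** The mapping $G(x)=\bigcup_{y\in F(x)}V(x,y)$ is u.s.c. and compact-valued. Suppose that it has no fixed point. Separating $x$ from $G(x)$ and using upper semicontinuity, we find an open cover of $K$ by sets $U$ with $U\cap G(U)=\emptyset$. Take $a$ and $b$ from Definition 2.1 for this cover, and form the compact spaces
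$$E_1=\{(t,y):t\in B^n,\ y\in F(b(t))\},$$
$$E_2=\{(t,y,u):(t,y)\in E_1,\ u\in V(b(t),y)\}.$$
The projections $E_1\to B^n$ and $E_2\to E_1$ have fibres of types $(p,d_1)$ and $(p,d_2)$.

For $(t,y,u)\in E_2$ we have $t\ne a(u)$. Otherwise $u\in G(b(a(u)))$, while $u$ and $b(a(u))$ lie in a common $U$. Let $\eta(t,y,u)$ be the point at which the ray from $a(u)$ through $t$ leaves $B^n$. Then $\eta:E_2\to\partial B^n$ is continuous, and it equals $t$ when $t\in\partial B^n$.

Let $\partial E_i$ be the part of $E_i$ over $\partial B^n$. Consider the induced maps
$$E_2/\partial E_2\longrightarrow E_1/\partial E_1\longrightarrow B^n/\partial B^n=S^n.$$
Their fibres over the base points are single points, and their other fibres are unchanged. The linear homotopy from $t$ to $\eta$ shows that the composite is null-homotopic. This contradicts Theorem 3.1.2. □

### 3.2. Existence Theorems

We can now prove the main result.

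**Theorem 3.2.1** *Let $K$ be approximable and let $C$ be any space. Let $X:K\to K$ be continuous with nonempty compact values, all contained in one compact subset of $K$. Let $F:K\to C$ be u.s.c., and let $\varphi:K\times C\times K\to\mathbf R$ be continuous. Suppose that, for some odd prime $p$ and some integers $d_1,d_2\ge0$,*

(i) *$\varphi(x,y,x)\ge0$ whenever $x\in X(x)$ and $y\in F(x)$,*

(ii) *$F(x)$ is of type $(p,d_1)$ for every $x\in K$,*

(iii) *for every $x\in K$ and $y\in F(x)$, the set*
$$V(x,y)=\{u\in X(x):\varphi(x,y,u)=\min_{s\in X(x)}\varphi(x,y,s)\}$$
*is of type $(p,d_2)$.*

*Then there exist $\bar x\in X(\bar x)$ and $\bar y\in F(\bar x)$ such that*
$$\varphi(\bar x,\bar y,u)\ge0,\quad\forall\,u\in X(\bar x).$$

**Proof.** By Berge's theorem, $V$ is u.s.c. on the graph of $F$. Theorem 3.1.3 gives $\bar y\in F(\bar x)$ with $\bar x\in V(\bar x,\bar y)\subset X(\bar x)$. For $u\in X(\bar x)$ we then have $\varphi(\bar x,\bar y,u)\ge\varphi(\bar x,\bar y,\bar x)\ge0$. □

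**Corollary 3.2.2** *Let $K\subset\mathbf R^n$ be a compact contractible absolute neighborhood retract, and let $C\subset\mathbf R^m$. Let $X$ be continuous with nonempty compact values, let $F$ be u.s.c., and let $\theta$ and $\tau$ be continuous. If (i)–(iii) hold for $\varphi(x,y,u)=\langle\theta(x,y),\tau(u,x)\rangle$, then $GQVIP(X,F,\theta,\tau,K,C)$ has a solution.* □

**Remarks.**

(i) The closed graph and uniform compactness assumptions of [25] imply the semicontinuity used here. By Example 2.3, Theorems 3.1.1 and 3.1.2 of [25] are special cases. So are their versions with sets that are acyclic over $\mathbf Z$ or over $\mathbf F_p$.

(ii) The known versions with $\mathbf Q$-acyclic or $\mathbf F_2$-acyclic sets are not formal consequences in general. They are consequences when the sets are polyhedra of finitely many homotopy types, as with semialgebraic data, because the sets are then $\mathbf F_p$-acyclic for large $p$.

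(iii) The operation $P^{p-1}$ vanishes in degrees below $2p-2$. Hence a set of type $(p,d)$ that is not $\mathbf F_p$-acyclic has dimension at least $2p(p-1)\ge12$. The bound is attained by $\mathbf{HP}^3$.

### 3.3. Analysis of the Hypotheses

The first example separates Theorem 3.2.1 from the results that rest on acyclicity or approximation.

**Example 3.3.1** Let $K=B^5$ and $C=\mathbf{HP}^3$, and identify $\partial B^5$ with $\mathbf{HP}^1\subset C$. Put
$$F(0)=C,\qquad F(x)=\{x/\|x\|\}\quad(x\ne0).$$
This mapping is u.s.c. with values of type $(3,4)$, so Theorem 3.2.1 applies to it.

The graph $\Gamma$ of $F$ is the mapping cylinder of $S^4\subset\mathbf{HP}^3$. Let $\partial\Gamma$ be its part over $\partial B^5$. For every coefficient group $A$, the restriction $H^4(\Gamma;A)\to H^4(\partial\Gamma;A)$ is onto. Hence
$$H^5(B^5,\partial B^5;A)\longrightarrow H^5(\Gamma,\partial\Gamma;A)$$
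is zero. By the Vietoris–Begle theorem, no map of a compact space onto $B^5$ with acyclic fibres can factor through the projection $\Gamma\to B^5$. Thus $F$ has no selection that is acyclic or a composite of acyclic mappings, over any field. It has no arbitrarily close continuous graph approximations either, since these would contract $S^4$ in $\mathbf{HP}^3$. Connelly's condition [5] fails as well, since it forbids fourth cohomology in the values when $n=5$.

Now replace $C$ by $S^4\vee S^8\vee S^{12}$, which has the same homology and cohomology groups. Let $r:C\to S^4$ be the retraction, and take $X\equiv B^5$ and $\varphi(x,y,u)=\langle r(y),u-x\rangle$. Every $V(x,y)$ is a single point. A solution would satisfy $x=-r(y)$, hence $x\ne0$ and $x=-x/\|x\|$, which is impossible. So no condition on the homology or cohomology groups of the values alone can yield Theorem 3.2.1.

Next we show that a restriction on the degrees is unavoidable.

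**Theorem 3.3.2** *Let $Y$ be a nonempty finite complex that is not $\mathbf Q$-acyclic. Then there are a ball $B$, a finite complex $C$, a u.s.c. mapping $F:B\to C$ and a continuous function $\theta$ on $B\times C$ such that*

(i) *each $F(x)$ is a point or is homeomorphic to some $S^jY$, $j\ge0$,*

(ii) *no $x\in B$ and $y\in F(x)$ satisfy $\langle\theta(x,y),u-x\rangle\ge0$ for all $u\in B$.*

**Proof.** Let $\mathcal E$ be the class of finite complexes $E$ that admit a continuous surjection $\lambda:E\to P$ onto a compact contractible space, with all fibres as in (i). It contains a point.

Let $E\in\mathcal E$, and let $f:E\to Y'$ be cellular, where $Y'$ is a point or some $S^jY$. The mapping cone of $f$ maps onto $SP$ by $[e,t]\mapsto[\lambda(e),t]$, with $Y'$ sent to one pole. The fibres are a point, $Y'$, and the fibres of $\lambda$. So the mapping cone belongs to $\mathcal E$. In particular $\mathcal E$ is closed under suspension.

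Let $\mathcal S$ be the class of spectra equivalent to a shift of $\Sigma^\infty E$ with $E\in\mathcal E$. Any map from a member of $\mathcal S$ to a shift of $\Sigma^\infty Y$ is represented, after enough suspensions, by a cellular map $S^lE\to S^jY$. Its cofibre therefore lies in $\mathcal S$. By rotating cofibre sequences and inducting on the length, we see that $\mathcal S$ contains every spectrum with a finite filtration whose quotients are shifts of $\Sigma^\infty Y$.

The retracts of such spectra form a thick subcategory. By Theorem 2.8(i), it contains the sphere spectrum. After further suspension we obtain $E\in\mathcal E$ and maps $\alpha:S^k\to E$, $\beta:E\to S^k$ with $\beta\alpha$ homotopic to the identity.

Take $B=B^{k+1}$ and $C=E$. Since $P$ is contractible, the map $x\mapsto\lambda\alpha(x/\|x\|)$ extends from the sphere $\|x\|=1/2$ to a map $t:\{\|x\|\le1/2\}\to P$. Put
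$$F(x)=\begin{cases}\lambda^{-1}(t(x))&\text{if }\|x\|\le1/2,\\ \{\alpha(x/\|x\|)\}&\text{if }\|x\|>1/2.\end{cases}$$
This mapping has a closed graph and satisfies (i).

Choose a continuous map $h$ from the shell $1/2\le\|x\|\le1$ to $S^k$, equal to $\beta\alpha(x/\|x\|)$ on the inner sphere and to $x$ on the outer sphere. On the graph of $F$, let $\theta(x,y)=\beta(y)$ for $\|x\|\le1/2$ and $\theta(x,y)=h(x)$ otherwise. This function is continuous, and Tietze's theorem extends it to $B\times C$.

On the graph $\|\theta\|=1$, so the inequality in (ii) forces $x=-\theta(x,y)$. Then $\|x\|=1$ and $\theta(x,y)=x$, a contradiction. □

**Remarks.**

(i) With $Y=\mathbf{HP}^3$, every value of $F$ is of type $(3,d)$ for some $d$, and every set of minimizers is a point. Hence $d_1$ in Theorem 3.2.1 cannot be allowed to depend on $x$.

(ii) A class of polyhedra that contains a point and is closed under suspension can replace the contractible values in Yao's theorem only if all its members are $\mathbf Q$-acyclic. In this sense acyclicity is the limit for all conditions that are invariant under suspension.

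(iii) We do not know whether the length $2p-2$ of the range of generators is the largest possible.

## 4. The Generalized Implicit Complementarity Problem

Let $K\subset\mathbf R^n$ be a closed convex cone and let $m:K\to K$ be a function. Let $L(x)\subset K$ be a closed convex cone with dual cone $L(x)^*$, and put $X(x)=m(x)+L(x)$. The problem $GICP(F,\theta,m,L,K,C)$ asks for $x\in X(x)$ and $y\in F(x)$ with
$$\theta(x,y)\in L(x)^*,\qquad\langle\theta(x,y),x-m(x)\rangle=0.$$
Write $K_r=\{x\in K:\|x\|\le r\}$. The truncation argument of [3] and [25, Theorem 4.4] now gives the following.

**Theorem 4.1** *Let $\theta$ be continuous. Suppose that, for some $r>0$,*

(i) *$F$ is u.s.c. on $K_r$, with values of one type $(p,d)$,*

(ii) *$x\mapsto X(x)\cap K_r$ is continuous on $K_r$, with nonempty values,*

(iii) *whenever $x\in X(x)$, $\|x\|=r$ and $y\in F(x)$, there is $u\in X(x)$ with $\|u\|<r$ and $\langle\theta(x,y),u-x\rangle\le0$.*

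*Then $GICP(F,\theta,m,L,K,C)$ has a solution.*

**Proof.** Apply Theorem 3.2.1 on $K_r$ with $\varphi(x,y,u)=\langle\theta(x,y),u-x\rangle$. The sets of minimizers are convex. We obtain $\bar x$ and $\bar y\in F(\bar x)$ such that $\bar x$ minimizes $\ell=\langle\theta(\bar x,\bar y),\cdot\rangle$ on $X(\bar x)\cap K_r$.

By (iii), this minimum is attained at a point of norm less than $r$. By convexity it is therefore the minimum of $\ell$ on all of $m(\bar x)+L(\bar x)$. Since $L(\bar x)$ is a cone, $\ell\ge0$ on $L(\bar x)$ and $\ell(\bar x)=\ell(m(\bar x))$. □

## 5. Applications

### 5.1. Nonlinear Eigenvector Problems

Non-acyclic sets of minimizers occur even for linear objectives. Let $K$ be the convex set of positive semidefinite quaternionic Hermitian $n\times n$ matrices of trace one.

**Theorem 5.1.1** *Let $A$ be a continuous map from $K$ to the quaternionic Hermitian $n\times n$ matrices. Suppose that the least eigenvalue of $A(x)$ has quaternionic multiplicity one or four for every $x\in K$. Then some rank-one projection $x\in K$ has its range in the lowest eigenspace of $A(x)$.*

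**Proof.** Let $X(x)$ be the set of all rank-one orthogonal projections, let $C$ be a point, and put $\varphi(x,y,u)=\operatorname{Re}\operatorname{tr}(A(x)(u-x))$. The set of minimizers is the projective space of the lowest eigenspace, which is a point or $\mathbf{HP}^3$. Apply Theorem 3.2.1 with $p=3$ and $d_2=4$. □

### 5.2. Abstract Economies

Consider $m\ge2$ agents whose strategy sets $K_i$ are compact metrizable absolute retracts. Each agent minimizes a continuous loss over a nonempty compact feasible set that depends continuously on the actions of the others. Let $R_i(x)$ be the set of best replies of agent $i$ at $x\in K=\prod_iK_i$. An equilibrium is a point $x$ with $x_i\in R_i(x)$ for all $i$. Debreu [6] proved existence when the best reply sets are contractible.

**Theorem 5.2.1** *Suppose that all $R_1(x)$ are of type $(p,d_1)$, all $R_2(x)$ are of type $(p,d_2)$, and all $R_i(x)$ with $i\ge3$ are $\mathbf F_p$-acyclic. Then an equilibrium exists.*

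**Proof.** Put $F=R_1$ and $V(x,y)=\{y\}\times R_2(x)\times\dots\times R_m(x)$. Both mappings are u.s.c. By the Künneth formula, $V(x,y)$ is of type $(p,d_2)$. Apply Theorem 3.1.3. □

With acyclic best replies, the number of agents plays no role. Here the number of exceptional agents does matter.

**Theorem 5.2.2** *There is a game with finitely many agents, fixed compact convex strategy sets in Euclidean spaces and continuous losses, in which every best reply set is a point or is homeomorphic to $\mathbf{HP}^3$, and which has no equilibrium.*

**Proof.** Embed $\mathbf{HP}^3$ in a Euclidean ball $B'$. Let $\Gamma\subset B^5\times B'$ be the graph of the $\mathbf{HP}^3$-valued mapping of Example 3.3.1, and let $f:\Gamma/\partial\Gamma\to B^5/\partial B^5=S^5$ be the projection. Its source is homotopy equivalent to $\mathbf{HP}^3/\mathbf{HP}^1$, which has only even cells. Hence $\widetilde{MU}{}^5(\Gamma/\partial\Gamma)=0$, and $MU\wedge f$ is null. By Theorem 2.8(ii), $f^{\wedge k}$ is stably null for some $k$.

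Put $l=2k+4$, $n=5k+l$, $Q=(B^5)^k\times B^l$ and $E=\Gamma^k\times B^l$. Let $\pi:E\to Q$ be the projection, and let $\partial E=\pi^{-1}(\partial Q)$. The induced map $E/\partial E\to Q/\partial Q$ is a suspension of $f^{\wedge k}$. In stable cohomotopy its class is, up to sign, the coboundary of the class of $\pi:\partial E\to\partial Q\cong S^{n-1}$. The latter class therefore extends to $E$.

Since $\dim E=12k+l=2n-4$, the Freudenthal theorem identifies these stable classes with homotopy classes of maps into $S^{n-1}$. By homotopy extension there is a map $\theta:E\to\partial Q$ equal to $\pi$ on $\partial E$. Regard $E$ as a closed subset of $Q\times(B')^k$, and extend $\theta$ to a continuous map of this product into $Q$.

For $x\in Q$, denote its first $k$ components by $x_i\in B^5$. The game has $k+2$ agents. For $i\le k$, agent $i$ chooses $y_i\in B'$ to minimize the distance from $(x_i,y_i)$ to $\Gamma$. Agent $k+1$ chooses $x'\in Q$ to minimize $\|x'-x\|$. Agent $k+2$ chooses $x\in Q$ to minimize $\|x+\theta(x',y)\|$. The best reply sets are as claimed.

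At an equilibrium we would have $x'=x$, $(x,y)\in E$ and $x=-\theta(x,y)\in\partial Q$. But then $\theta(x,y)=x$, so $x=0\notin\partial Q$, a contradiction. □

Thus Theorem 3.1.3 for two mappings is not a formal consequence of the case of one. We do not know the least number of exceptional agents for which existence can fail. By Theorem 5.2.1 it is at least three.
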